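\documentclass[abstract=true]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\vek}[1]{\mathbf{#1}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Propagation complete encodings of DNNF theories can make
resolution refutations exponentially longer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare CNF encodings of a constraint by the size of resolution
refutations of the instances in which they are used. The propagation
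complete encoding of a decomposable negation normal form (DNNF) by
(Ku\v{c}era and Savick\'y 2019) gives up the models of the Tseitin
encoding. We show that this has a price which every small propagation
complete encoding has to pay. We construct instances of size polynomial
in $n$, consisting of DNNF constraints and clauses, which have refutations
of polynomial size under the Tseitin encoding. If each constraint is
instead replaced by any unit refutation complete encoding of length at
most $2^n$ with its own auxiliary variables, then every resolution
refutation has size $2^{\Omega(n)}$. We also prove a dichotomy for two
fixed encodings $\phi$ and $\chi$ of the same constraint, where the
auxiliary variables of $\chi$ are determined by the main ones. If every
literal of $\chi$ is equivalent to a conjunction of literals of $\phi$,
then replacing $\chi$ with $\phi$ increases the size of refutations by at
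most a constant factor. Otherwise, it can increase the size from $O(n^3)$
to $2^{\Omega(n)}$.
\end{abstract}

\section{Introduction}

A constraint compiled into a decision diagram or, more generally, into a
decomposable negation normal form (DNNF)~\cite{D01} can be passed to a SAT
solver in the form of a CNF encoding. Such encodings are usually ranked by
what unit propagation derives from them~\cite{AGMES16}. An encoding
implements \emph{domain consistency} if unit propagation finds all implied
literals as long as only the main variables are concerned. \emph{Unit
refutation complete} (URC)~\cite{V94} and \emph{propagation complete}
(PC)~\cite{BM12} encodings give guarantees also after the solver has
assigned auxiliary variables. This is attractive, since branching on
auxiliary variables can make a solver exponentially faster~\cite{JJ09}.

Ku\v{c}era and Savick\'y~\cite{KS19} proved that every DNNF has a PC
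encoding of polynomial size. Its auxiliary variables describe a minimal
satisfying subtree of the DNNF, whereas those of the Tseitin encoding
describe the values of all the gates. They also explained why a change of
this kind is needed: unless $\mathrm{P}=\mathrm{NP}$, one cannot make the
Tseitin encoding URC by adding implied clauses in polynomial time.

We ask what is lost by this change. \emph{Is there always a small PC
encoding of a DNNF which allows refutations as short as those allowed by
its Tseitin encoding?} We measure refutations in resolution. Up to a
polynomial, this is the running time of a clause learning solver with
restarts and optimal decisions which introduces no new
variables~\cite{PD11}.

The answer is negative, already for ordered binary decision diagrams
(OBDDs). We construct instances of size $n^{O(1)}$ formed by OBDD
constraints and additional clauses. They have refutations of size
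$n^{O(1)}$ under the Tseitin encoding, and also under an encoding of linear
length implementing domain consistency. If the constraints are encoded
separately by URC encodings of length at most $2^n$ and the additional
clauses are left as they are, every refutation has size $2^{\Omega(n)}$.
The result uses no complexity assumption. The auxiliary variables of the
URC encodings may have any meaning, and the encodings may be chosen with
the knowledge of the whole instance. The instances are artificial, so this
is a statement about worst-case guarantees.

The same construction tells exactly when one fixed encoding $\phi$ is as
good for resolution as another fixed encoding $\chi$, provided that the
auxiliary variables of $\chi$ are functions of the main variables. This
happens if and only if each literal of $\chi$ is equivalent to a
conjunction of literals of $\phi$. The overhead is then linear, and in all
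other cases it is exponential.

Exponential differences between particular encodings of a whole problem
were studied by Hertel, Hertel, and Urquhart~\cite{HHU07}. It is also known
that the ability to use short conjunctions as literals can shorten
resolution refutations exponentially~\cite{SBI04}. These results concern
specific formulas. We are not aware of an earlier result in which a level
of propagation strength rules out short refutations that a weaker encoding
allows.

Our proofs combine several known tools. The instances are built on the
ordering principle, which has short refutations~\cite{S96} but only wide
ones~\cite{BG01}. We use its version on a sparse graph, which Segerlind,
Buss, and Impagliazzo~\cite{SBI04} combined with substitutions to separate
proof systems. The lower bound uses the complexity measure of Ben-Sasson
and Wigderson~\cite{BW01} and the standard method of parity substitution
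and random restriction, see~\cite{B09}. The closest classification result
is due to Alekseev, Filmus, and Smal~\cite{AFS24}, who determined which
boolean gadgets turn lower bounds on width into lower bounds on size. In
our setting, the inputs of the gadget range over the models of an unknown
encoding, and the bound must not deteriorate with its number of variables.
Finally, we use the simulation of unit propagation by monotone circuits due
to Bessiere, Katsirelos, Narodytska, and Walsh~\cite{BKNW09}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:main} states the
two main results and gives an example. Section~\ref{sec:inst} constructs
the instances and bounds the size of their refutations from above and from
below. The result on URC encodings is proved in Section~\ref{sec:urc} and
the dichotomy in Section~\ref{sec:dich}. Section~\ref{sec:concl} lists two
open problems.

\section{Definitions}\label{sec:def}

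All variables are boolean and $[n]=\{1,\dots,n\}$.

\subsection{Encodings and Their Propagation Strength}

A set of literals $\beta$ stands for their conjunction and $\neg\beta$ is
the clause formed by their negations. A set without a complementary pair is
a \emph{partial assignment}. The \emph{length} $|\phi|$ of a CNF formula is
the number of occurrences of literals in it. The \emph{canonical CNF} of a
function contains the clause $\neg\sigma$ for every full assignment
$\sigma$ falsifying the function.

A CNF formula $\phi(\vek{x},\vek{y})$ is an \emph{encoding} of a constraint
$f(\vek{x})$ if $f\equiv(\exists\vek{y})\,\phi$. We call $\vek{x}$ the
\emph{main} and $\vek{y}$ the \emph{auxiliary} variables. We assume that
$\vek{x}$ is nonempty and that every auxiliary variable occurs in $\phi$.
The encoding is \emph{functional} if every model of $f$ has exactly one
extension to a model of $\phi$.

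\begin{definition}
Let $\phi(\vek{x},\vek{y})$ be an encoding.
\begin{itemize}
\item It is \emph{URC} if unit propagation derives a contradiction from
$\phi\wedge\alpha$ whenever $\alpha$ is a partial assignment of
$\vek{x}\cup\vek{y}$ and $\phi\wedge\alpha$ is unsatisfiable.
\item It is \emph{PC} if unit propagation derives $l$ or a contradiction
from $\phi\wedge\alpha$ whenever $\alpha$ is a partial assignment of
$\vek{x}\cup\vek{y}$ and $l$ is a literal implied by $\phi\wedge\alpha$.
\item It \emph{implements domain consistency} if the previous condition
holds for all $\alpha$ and $l$ on the variables $\vek{x}$.
\end{itemize}
\end{definition}

Every PC encoding is URC, so we prove the lower bounds for URC encodings.

\subsection{DNNFs and Their Encodings}

A \emph{DNNF} is a circuit with gates $\wedge$ and $\vee$ and with literals
in the leaves, in which the subcircuits at different inputs of a
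$\wedge$-gate have no variable in common. It is \emph{smooth} if the
subcircuits at the inputs of each $\vee$-gate contain the same variables.
All our DNNFs have gates with at most two inputs, and $|D|$ is the number
of gates of $D$.

An OBDD is \emph{complete} if every path tests all the variables. We regard
a satisfiable complete OBDD as a smooth DNNF as follows. The nodes from
which the accepting sink is unreachable are deleted. Each remaining inner
node becomes the disjunction of its outgoing edges. An edge becomes the
conjunction of its literal and its head, or just the literal if the head is
the accepting sink.

The \emph{Tseitin encoding} $\tau(D)$ has an auxiliary variable for each
gate. It consists of the usual clauses for the equations
$g\Leftrightarrow g_1\wedge g_2$, $g\Leftrightarrow g_1\vee g_2$, or
$g\Leftrightarrow g_1$ defining the gates, and of the unit clause asserting
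the output gate. It is a functional encoding.

We refer to two other encodings of a smooth DNNF\@. The encoding
\textsf{FullNNF}~\cite{AGMES16} has linear length and implements domain
consistency. The PC encoding $\psi_p$ of~\cite{KS19} extends it. The models
of $\psi_p$ are the characteristic vectors of the \emph{minimal satisfying
subtrees}. Such a subtree is obtained by starting at the output and taking
all inputs of each $\wedge$-gate reached and one input of each $\vee$-gate
reached. For a complete OBDD, the auxiliary variables of $\psi_p$ are the
gates and the subtree corresponds to the accepting path, so $\psi_p$ is
functional.

\subsection{Instances and Resolution}

An \emph{instance} $I$ over $f$ consists of a CNF formula $\Gamma$ and of
constraints $f(\vek{x}^b)$, $b\in B$, where each $\vek{x}^b$ is a vector of
distinct variables. Given encodings $\phi_b$ of $f$, the \emph{encoded
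instance} is
\begin{equation}\label{eq:encoded}
\Gamma\wedge\bigwedge_{b\in B}\phi_b(\vek{x}^b,\vek{y}^b),
\end{equation}
where the vectors $\vek{y}^b$ are pairwise disjoint and consist of new
variables. If $\phi_b=\phi$ for all $b$, we denote this formula by
$I[\phi]$.

A \emph{derivation} from a CNF formula $F$ is a sequence of clauses. Each
of them belongs to $F$, or is a tautology, or contains
$(C_1\setminus\{v\})\cup(C_2\setminus\{\neg v\})$ for a variable $v$ and
earlier clauses $C_1,C_2$. The case $C_1=C_2$ is weakening. The \emph{size}
of a derivation is the number of its clauses. A \emph{refutation} is a
derivation of the empty clause, and $\Res(F)$ is the least size of a
refutation of $F$. It is well known that tautologies and weakening do not
shorten refutations. We use the following standard facts.

\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $F\models C$ and $F$ and $C$ together have $N$
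variables, then $C$ has a derivation from $F$ of size $O(2^N)$. If $F$ is
URC, then size $O(N)$ suffices, by following unit propagation from
$F\wedge\neg C$.
\item\label{R2} Given a subclause of $E\vee\neg\beta$ and a subclause of
$E\vee g$ for each $g\in\beta$, we can derive $E$ in at most $|\beta|+1$
steps.
\end{enumerate}

\section{Expressible Functions and the Main Results}\label{sec:main}

Our first result compares the Tseitin encoding with all small URC encodings
at once.

\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that for every sufficiently large $n$
there are a complete OBDD $D_n$ representing a constraint $f_n$ and an
instance $I_n$ over $f_n$, both of size $n^{O(1)}$, with the following
properties.
\begin{enumerate}[label=(\roman*)]
\item\label{main:easy} $\Res(I_n[\tau(D_n)])=n^{O(1)}$. The same bound
holds for an encoding of $f_n$ of length $O(|D_n|)$ which implements domain
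consistency.
\item\label{main:hard} If every $\phi_b$ is a URC encoding of $f_n$ of
length at most $2^n$, then every refutation of the encoded
instance~\eqref{eq:encoded} has size at least $2^{\delta n}$.
\end{enumerate}
\end{theorem}

Some bound on the length is necessary in~\ref{main:hard}, since adding all
prime implicates to $\tau(D_n)$ gives a PC encoding. The second result
identifies the property of an encoding which is responsible for such gaps.

\begin{definition}
A function $h(\vek{x})$ is \emph{expressible} in an encoding
$\phi(\vek{x},\vek{y})$ if there is a set $\beta$ of literals on
$\vek{x}\cup\vek{y}$, possibly contradictory, such that
$\phi\models(\beta\Leftrightarrow h)$.
\end{definition}

If $\chi$ is a functional encoding of $f$ and $l$ is a literal on its
variables, let $h_l(\vek{x})$ be the function which is true for those
models of $f$ whose extension to a model of $\chi$ satisfies $l$.

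\begin{theorem}\label{thm:dich}
Let $\phi$ and $\chi$ be encodings of $f$. Assume that $\chi$ is functional
and that $\phi$ has $N$ variables.
\begin{enumerate}[label=(\roman*)]
\item\label{dich:sim} If $h_l$ is expressible in $\phi$ for every literal
$l$ on the variables of $\chi$, then every unsatisfiable instance $I$ over
$f$ satisfies $\Res(I[\phi])\le K\cdot\Res(I[\chi])$, where $K=2^{O(N)}$.
If $\phi$ is URC, one can take $K=O(N^3)$.
\item\label{dich:gap} Otherwise, there are instances $I_n$ over $f$ with
$2n^2$ constraints and $O(n^3)$ clauses of bounded width such that
$\Res(I_n[\chi])=O(n^3)$ and $\Res(I_n[\phi])=2^{\Omega(n)}$. The constants
depend on $\phi$ and $\chi$.
\end{enumerate}
\end{theorem}

In the first case we say that $\phi$ \emph{simulates} $\chi$. The following
example shows that $\tau(D)$ and $\psi_p$ can be incomparable for a very
small $D$.

\begin{example}
Consider the constraint $x_1+x_2+x_3+x_4\le 2$ and its complete OBDD $D$
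whose node $(i,c)$ is reached after reading $i$ variables with sum $c$. The
variable of the node $(2,1)$ means $x_3+x_4\le 1$ in $\tau(D)$ and
$x_1+x_2=1$ in $\psi_p$.

The first function is not expressible in $\psi_p$. It is true for $0010$
and $0101$ and false for $0011$. The path of $0011$ follows the path of
$0010$ to the node $(3,1)$ and the path of $0101$ from there on. Hence
every literal of $\psi_p$ which is true for the first two inputs is true
for the third.

The second function is not expressible in $\tau(D)$. It is true for $1000$
and $0100$ and false for $1100$. The variable $x_1$, the output gate, and
its two inputs have the same values for $1100$ as for $1000$. All other
variables have the same values for $1100$ as for $0100$.

By Theorem~\ref{thm:dich}, each of the two encodings is exponentially
better than the other on some instances over this constraint.
\end{example}

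Both theorems rely on a quantitative form of inexpressibility.

\begin{definition}
A set of literals $\beta$ on the variables of $\phi$ is a
\emph{certificate} of $h$ if $\phi\wedge\beta\models h$. For
$0<\epsilon\le 1/2$, the function $h$ is \emph{$\epsilon$-dispersed} in
$\phi$ if there is a probability distribution on the models of
$\phi\wedge h$ under which every certificate of $h$ is satisfied with
probability at most $1-\epsilon$.
\end{definition}

If $h$ is $\epsilon$-dispersed, then $\phi\wedge h$ is satisfiable. So is
$\phi\wedge\neg h$, since the empty set cannot be a certificate. The proof
of Theorem~\ref{thm:main} has three steps.

\begin{enumerate}[label=(\alph*)]
\item For a function $h$, construct instances which have short refutations
if resolution can quickly show that $h$ is equivalent to a conjunction of
literals of the encoding.
\item Show that these instances are hard if $h$ is dispersed in the
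encodings.
\item Find a conjunction of gates of a DNNF which is $1/2$-dispersed in
every small URC encoding.
\end{enumerate}

\section{Instances Built on the Ordering Principle}\label{sec:inst}

In this section, we carry out the first two steps for a constraint
$f(\vek{x})$ and a function $h(\vek{x})$.

\subsection{The Construction}

The clauses of an instance have to refer to $h$ without providing a
variable equivalent to it. We represent $h$ by the parity of two variables.

\begin{definition}
A \emph{probe} for $h$ is a CNF formula $\Delta(\vek{x},\vek{w})$ with two
distinguished \emph{output variables} $a,a'\in\vek{w}$ such that
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} every assignment of $\vek{x}$ extends to a model of
$\Delta$, and every model satisfies $a\oplus a'=h(\vek{x})$,
\item\label{P2} negating the values of all the variables $\vek{w}$ in a
model of $\Delta$ gives a model of $\Delta$.
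\end{enumerate}
\end{definition}

There are constants $d$ and $c>0$ such that for every sufficiently large
$n$ there is a connected graph $G_n$ on $[n]$ with degrees at most $d$ in
which every set $J$ with $n/3\le|J|\le 2n/3$ has at least $cn$ neighbours
outside $J$. Any family of expanders of bounded degree has this property,
see~\cite{HLW06}. Fix such graphs, without loops.

The \emph{ordering principle} on $G_n$ has a variable $u_{ij}$ for each
pair $(i,j)\in[n]^2$, read as $i\preceq j$, and the following clauses.
\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} $u_{ij}\vee u_{ji}$ for all $i,j$. For $i=j$, this is the
unit clause $u_{ii}$.
\item\label{O2} $\neg u_{ij}\vee\neg u_{jk}\vee u_{ik}$ for all pairwise
distinct $i,j,k$.
\item\label{O3} $\bigvee_{i}\neg u_{ji}$ for every $j$, where $i$ ranges
over the neighbours of $j$.
\end{enumerate}

Given a probe $\Delta$ for $h$, we define the instance $I_n(f,\Delta)$ as
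follows. Let $B=[n]^2\times\{1,2\}$. We call the elements of $B$
\emph{blocks}, so each pair $e\in[n]^2$ has two blocks $(e,1)$ and $(e,2)$.
Every block $b$ has its own variables $\vek{x}^b$ and $\vek{w}^b$. Let
$t^b$ denote the parity of its two output variables and let
\[
U_e=t^{(e,1)}\wedge t^{(e,2)}.
\]
Note that $t^b$ and $U_e$ are expressions and not new variables. The
constraints of the instance are $f(\vek{x}^b)$, $b\in B$. The formula
$\Gamma$ contains $\Delta(\vek{x}^b,\vek{w}^b)$ for all $b$. For each
clause of the ordering principle, it also contains the canonical CNF of the
function obtained by substituting $U_e$ for every $u_e$. Each of these
functions has at most $4\max(3,d)$ variables, so they contribute $O(n^3)$
clauses of bounded width.

\subsection{A Short Refutation}

For a set of literals $\gamma$, the equivalence
$(a\oplus a')\Leftrightarrow\gamma$ is represented by the following
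\emph{link clauses}, where $\sigma$ ranges over the assignments of $a,a'$:
\[
\neg\sigma\vee g\quad(\sigma\text{ of odd parity},\ g\in\gamma),
\qquad
\neg\sigma\vee\neg\gamma\quad(\sigma\text{ of even parity}).
\]
The next proof follows the refutation of the ordering principle
in~\cite{S96}. Its clauses have few positive literals, so they remain few
if the variables are replaced by conjunctions.

\begin{proposition}\label{prop:upper}
Let $\chi$ be an encoding of $f$ and let $\gamma$ be a set of $r\ge1$
literals on its variables. If the link clauses for $\gamma$ can be derived
from $\chi\wedge\Delta$ in total size $T$, then
\[
\Res(I_n(f,\Delta)[\chi])=O(n^2T+n^3r^2).
\]
\end{proposition}

\begin{proof}
First derive the link clauses in all blocks. For a pair $e$, let $\gamma_e$
be the union of the copies of $\gamma$ in its two blocks.

Let $C$ be a clause of the ordering principle. Form a clause $C'$ by
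replacing each negative literal $\neg u_e$ with $\neg\gamma_e$ and each
positive literal $u_e$ with an arbitrary literal from $\gamma_e$. We claim
that $C'$ can be derived in $O(1)$ steps. Consider an assignment $\sigma$
of the output variables of the blocks of all pairs occurring in $C$. It
determines the values $U_e$ of these pairs.
\begin{itemize}
\item If these values falsify $C$, then $\neg\sigma$ belongs to $\Gamma$.
\item If they satisfy a literal $u_e$ of $C$, then $t^b=1$ in both blocks
of $e$, and $C'\vee\neg\sigma$ contains a link clause of the first kind.
\item If they satisfy a literal $\neg u_e$ of $C$, then $t^b=0$ in a block
of $e$, and $C'\vee\neg\sigma$ contains a link clause of the second kind.
\end{itemize}
We obtain $C'\vee\neg\sigma$ for all $\sigma$ by weakening and then resolve
on the output variables. This proves the claim. There are $O(n^3r^2)$
clauses $C'$ and we derive all of them.

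For $1\le j\le k\le n$, let
\[
C_{k,j}=\bigvee_{i\le k}\neg\gamma_{ji}.
\]
We derive these clauses for $k=n,n-1,\dots,1$. The clause $C_{n,j}$ is a
weakening of the clause obtained from~\ref{O3}. Assume that $j<k$ and that
$C_{k,j}$ and $C_{k,k}$ have been derived. We apply~\ref{R2} in three
stages.
\begin{enumerate}
\item From~\ref{O1} we have the unit clauses $g\in\gamma_{kk}$.
From~\ref{O2} we have $\neg\gamma_{kj}\vee\neg\gamma_{ji}\vee g$ for
$i<k$, $i\ne j$, and $g\in\gamma_{ki}$. Together with $C_{k,k}$ they give
$C_{k-1,j}\vee\neg\gamma_{kj}$.
\item For each $g\in\gamma_{jk}$, the last clause and the clauses
$g\vee g'$, $g'\in\gamma_{kj}$, obtained from~\ref{O1} give
$C_{k-1,j}\vee g$.
\item These clauses and $C_{k,j}=C_{k-1,j}\vee\neg\gamma_{jk}$ give
$C_{k-1,j}$.
\end{enumerate}
This takes $O(nr+r^2)$ steps for each $k$ and $j$. Finally,
$C_{1,1}=\neg\gamma_{11}$ and the unit clauses $g\in\gamma_{11}$ give the
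empty clause.
\end{proof}

\subsection{A Lower Bound}

The following bound does not depend on the length of the encodings or on
the number of their variables.

\begin{proposition}\label{prop:lower}
Let $\phi_b$, $b\in B$, be encodings of $f$ in each of which $h$ is
$\epsilon$-dispersed. Then every refutation of the instance
$I_n(f,\Delta)$ encoded by the formulas $\phi_b$ has size at least
$\exp(\epsilon cn/4)$.
\end{proposition}

\begin{proof}
Let $\Phi_b=\phi_b(\vek{x}^b,\vek{y}^b)\wedge\Delta(\vek{x}^b,\vek{w}^b)$.
Every variable of the encoded instance belongs to exactly one block. Call a
set $\beta$ of literals on the variables of block $b$ \emph{neutral} if
$\Phi_b\wedge\beta$ has a model with $t^b=0$ and a model with $t^b=1$. The
empty set is neutral.

Define a distribution $\nu_b$ on the models of $\Phi_b$ with $t^b=1$ as
follows. Choose a model of $\phi_b\wedge h$ from the distribution
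witnessing that $h$ is $\epsilon$-dispersed. Extend it to $\vek{w}^b$
using~\ref{P1}, and with probability $1/2$ negate all the variables
$\vek{w}^b$, which is allowed by~\ref{P2}. Then
\begin{equation}\label{eq:nonneutral}
\text{a set $\beta$ which is not neutral is satisfied with probability at
most $1-\epsilon$.}
\end{equation}
Indeed, if $\beta$ contains a literal on $\vek{w}^b$, the probability is at
most $1/2$. Otherwise, \ref{P1} implies that either
$\phi_b\wedge\beta\wedge h$ is unsatisfiable and the probability is $0$, or
$\beta$ is a certificate of $h$ in $\phi_b$.

For a clause $C$, let $\beta_b(C)$ be the set of the negations of its
literals in block $b$. We say that $C$ \emph{touches} a pair $e$ if
$\beta_b(C)$ is not neutral for at least one of the two blocks $b$ of $e$.
We call $C$ \emph{wide} if it touches at least $cn/2$ pairs.

Assume for a contradiction that there is a refutation of size less than
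$\exp(\epsilon cn/4)$. Independently for each pair $e$, choose one of its
two blocks uniformly at random and call it \emph{frozen}. Choose a model
$M_e$ of the frozen block $b$ from $\nu_b$. The other block of $e$ is
\emph{free}. If $C$ touches $e$, then by~\eqref{eq:nonneutral} the
assignment $M_e$ satisfies a literal of $C$ with probability at least
$\epsilon/2$. The probability that no $M_e$ satisfies a literal of a given
wide clause is thus at most
\[
(1-\epsilon/2)^{cn/2}\le\exp(-\epsilon cn/4).
\]
By the union bound, we can fix the choices so that every wide clause of the
refutation is satisfied by some $M_e$.

Call a full assignment \emph{admissible} if it extends all $M_e$, satisfies
all $\Phi_b$, and the relation $\{(i,j)\mid U_{ij}=1\}$ is a reflexive
linear order on $[n]$. Since $t^b=1$ in the frozen blocks, $U_e$ equals
$t^b$ for the free block $b$ of $e$. This value can be chosen arbitrarily,
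so every linear order comes from an admissible assignment. An admissible
assignment satisfies all clauses of the encoded instance except possibly
those obtained from~\ref{O3}. It satisfies the clauses obtained
from~\ref{O3} for a vertex $j$ if and only if $j$ has a neighbour smaller
than $j$ in the order.

We say that $J\subseteq[n]$ \emph{supports} a clause $C$ if $C$ is
satisfied by every admissible assignment in which all vertices of $J$ have
a smaller neighbour. The set $[n]$ supports every clause, because a linear
order has a least element. Let $\rank(C)$ be the least size of a set
supporting $C$. It has the following properties.
\begin{itemize}
\item Clauses of the encoded instance and tautologies have rank at most
$1$.
\item A clause derived from $C_1$ and $C_2$ has rank at most
$\rank(C_1)+\rank(C_2)$.
\item The empty clause has rank $n$. Indeed, if $J\ne[n]$, order the
vertices by their distance from a fixed vertex outside $J$, breaking ties
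arbitrarily. Since $G_n$ is connected, all vertices of $J$ have a smaller
neighbour.
\end{itemize}
Let $C$ be the first clause of the refutation with rank greater than $n/3$
and let $J$ be a smallest set supporting it. Then $n/3<|J|\le 2n/3$. Since
$\rank(C)>0$, an admissible assignment falsifies $C$, so $C$ is not wide.
Hence fewer than $cn$ vertices occur in the pairs touched by $C$. By the
choice of $G_n$, there is an edge $\{i,j\}$ such that $j\in J$,
$i\notin J$, and $C$ touches no pair containing $i$.

The set $J\setminus\{j\}$ does not support $C$. Take an admissible
assignment which falsifies $C$ and in which all vertices of
$J\setminus\{j\}$ have a smaller neighbour. Modify its order by making $i$
the least element. This requires changing $U_e$ only for some pairs $e$
containing $i$. For the free block $b$ of such a pair, the set $\beta_b(C)$
is neutral. We can therefore replace the values in this block by a model of
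$\Phi_b\wedge\beta_b(C)$ with the required value of $t^b$.

The resulting assignment is admissible and it falsifies $C$. Each vertex of
$J\setminus\{j\}$ keeps its smaller neighbour, and $j$ has the smaller
neighbour $i$. This contradicts the assumption that $J$ supports $C$.
\end{proof}

\begin{remark}
Adding clauses to an encoding never makes refutations longer. Accordingly,
the assumption of Proposition~\ref{prop:lower} depends only on the sets of
models of the encodings. The role of unit refutation completeness in the
next section is that it restricts which sets of models a small encoding can
have.
\end{remark}

\section{URC Encodings of a DNNF}\label{sec:urc}

We first verify that Proposition~\ref{prop:upper} applies to any
conjunction of gates in a Tseitin encoding.

\begin{lemma}\label{lem:probe}
Let $v_1,\dots,v_r$ be distinct gates of a DNNF $D$ and let $h$ be the
conjunction of the functions computed by them. There is a probe $\Delta$
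for $h$ of length $O(|D|)$ such that the link clauses for
$\gamma=\{v_1,\dots,v_r\}$ can be derived from $\tau(D)\wedge\Delta$ in
size $O(|D|+r^2)$.
\end{lemma}

\begin{proof}
Let $o_1=v_1$ and extend $D$ by the gates $o_j=o_{j-1}\wedge v_j$ for
$j=2,\dots,r$. The extended circuit need not be decomposable. For each of
its gates $g$, introduce variables $w_g,w'_g$ and write
$\hat g=w_g\oplus w'_g$. Let $\Delta$ consist of the canonical CNFs of the
equations defining the gates, in which every gate $g$ is replaced by
$\hat g$ and the leaves are unchanged. The output variables are
$w_{o_r},w'_{o_r}$. The models of $\Delta$ are the assignments in which
every $\hat g$ equals the value of $g$ on $\vek{x}$. This
implies~\ref{P1} and~\ref{P2}.

Going from the leaves to the output, derive the canonical CNF of
$g\Leftrightarrow\hat g$ for every gate $g$ of $D$. It follows from the two
equations for $g$ and from the same equivalences for the gates at its
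inputs. Only $O(1)$ variables are involved, so each gate takes $O(1)$ steps
by~\ref{R1}.

Next, derive the link clauses of
$\hat o_j\Leftrightarrow v_1\wedge\dots\wedge v_j$ by induction on $j$. For
$j=1$ we already have them. For $j>1$, we use the equation for $o_j$ and
the equivalence $v_j\Leftrightarrow\hat v_j$. A clause of the first kind
follows from these and from at most two link clauses for $j-1$, on $O(1)$
variables in total. For the second kind, leave out the literals
$\neg v_1,\dots,\neg v_{j-1}$ from the two clauses for $j-1$. What remains
says that $\hat o_{j-1}=1$, and from this we derive the two clauses of
$v_j\to\hat o_j$ in $O(1)$ steps. Adding the omitted literals to the
clauses of this derivation gives the required link clauses. Step $j$ has
size $O(j)$, which gives the stated bound.
\end{proof}

The next lemma is the only place where unit refutation completeness is used
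in the lower bound. A \emph{monotone checker} for a function $F(\vek{x})$
is a circuit with binary gates $\wedge,\vee$, constants, and an input $p_l$
for each literal $l$ on $\vek{x}$. Given the characteristic vector of a
partial assignment $\alpha$, it has to output $1$ if and only if
$F\wedge\alpha$ is unsatisfiable.

\begin{lemma}\label{lem:checker}
Let $\phi$ be a URC encoding of a constraint $f$ on $m$ variables and let
$f\wedge h$ be satisfiable. If $h$ is not $1/2$-dispersed in $\phi$, then
$f\wedge h$ has a monotone checker of size $O((m+|\phi|)^4)$.
\end{lemma}

\begin{proof}
We say that a certificate $\beta$ of $h$ \emph{covers} a model of
$f\wedge h$ if this model extends to a model of $\phi\wedge\beta$. Let $X$
be a nonempty set of models of $f\wedge h$. Choose one extension to a model
of $\phi$ for each element of $X$ and consider the uniform distribution on
these extensions. Since $h$ is not $1/2$-dispersed, some certificate covers
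more than half of $X$. Repeating this for the models not yet covered, we
obtain certificates $\beta_1,\dots,\beta_q$ with $q\le m+1$ which cover all
the models of $f\wedge h$.

It follows that for a partial assignment $\alpha$ of $\vek{x}$, the formula
$f\wedge h\wedge\alpha$ is unsatisfiable if and only if all the formulas
$\phi\wedge\beta_i\wedge\alpha$ are unsatisfiable. Since $\phi$ is URC,
this happens if and only if unit propagation derives a contradiction from
each of them.

For a fixed $i$, we simulate unit propagation by a monotone circuit as
in~\cite{BKNW09}. The encoding has $N\le m+|\phi|$ variables. For a literal
$l$, let $p_{l,0}=1$ if $l\in\beta_i$. For the other literals, let
$p_{l,0}=p_l$ if $l$ is on a main variable and $p_{l,0}=0$ otherwise. Let
\[
p_{l,s+1}=p_{l,s}\vee\bigvee_{C\in\phi,\ l\in C}\ \
\bigwedge_{l'\in C\setminus\{l\}}p_{\neg l',s}.
\]
The values do not change after $2N$ rounds. Since $\phi$ is satisfiable, it
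does not contain the empty clause. A contradiction is therefore derived if
and only if $p_{v,2N}\wedge p_{\neg v,2N}$ holds for some variable $v$.
This gives a circuit of size $O((m+|\phi|)^3)$, and the checker is the
conjunction of $q$ such circuits.
\end{proof}

We use the following form of the lower bound for the clique function.

\begin{theorem}[Alon and Boppana~\cite{AB87}]\label{thm:clique}
A monotone circuit which decides from the edge indicators of a graph on
$k^4$ vertices whether it has a clique of size $k$ has size
$2^{\Omega(\sqrt k)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=n^3$ and $V=[k^4]$. Let $\vek{z}$ consist of a variable $e_{pq}$ for
each two-element subset $\{p,q\}$ of $V$ and of a variable $z_{ip}$ for
each $i\in[k]$ and $p\in V$. Let $H_1,\dots,H_r$ be the clauses
\[
\bigvee_{p\in V}z_{ip},\qquad
\neg z_{ip}\vee\neg z_{i'p},\qquad
\neg z_{ip}\vee\neg z_{i'q}\vee e_{pq}
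\qquad(i\ne i',\ p\ne q),
\]
and let $h$ be their conjunction. The constraint $f_n$ has the variables
$s_1,\dots,s_r$ and $\vek{z}$. It is satisfied if some $s_j$ is true and
$\vek{z}$ satisfies $H_j$ for the least such $j$.

The OBDD $D_n$ first reads $s_1,\dots,s_r$ and remembers the least $j$ with
$s_j=1$. Then it reads $\vek{z}$ and remembers $j$ and whether $H_j$ is
already satisfied. It is complete and has size $n^{O(1)}$. For each $j$, it
has a node $v_j$ on the first level of $\vek{z}$ which computes $H_j$. Let
$\Delta$ be the probe from Lemma~\ref{lem:probe} for $v_1,\dots,v_r$ and
let $I_n=I_n(f_n,\Delta)$.

The bound for $\tau(D_n)$ in~\ref{main:easy} follows from
Lemma~\ref{lem:probe} and Proposition~\ref{prop:upper}. The conjunction of
$\tau(D_n)$ and \textsf{FullNNF} on disjoint sets of auxiliary variables is
an encoding of $f_n$ of linear length. It implements domain consistency and
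admits the same refutation.

For~\ref{main:hard}, let $\phi$ be a URC encoding of $f_n$ with
$|\phi|\le 2^n$ and assume that $h$ is not $1/2$-dispersed in $\phi$. By
Lemma~\ref{lem:checker}, the function $f_n\wedge h$ has a monotone checker
of size $2^{O(n)}$. For a graph on $V$, let $\alpha$ consist of the
literals $\neg e_{pq}$ for all its non-edges. Since
$f_n\wedge h\equiv(s_1\vee\dots\vee s_r)\wedge h$, the formula
$f_n\wedge h\wedge\alpha$ is satisfiable if and only if the graph has a
clique of size $k$.

Set all inputs of the checker except $p_{\neg e_{pq}}$ to $0$. The
resulting circuit decides from the indicators of non-edges that there is no
clique of size $k$. Exchanging $\wedge$ with $\vee$ and $0$ with $1$ turns
it into a monotone circuit for the clique function. By
Theorem~\ref{thm:clique}, its size is $2^{\Omega(n^{3/2})}$, which is a
contradiction for large $n$.

Hence $h$ is $1/2$-dispersed in every $\phi_b$, and
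Proposition~\ref{prop:lower} gives the lower bound $\exp(cn/8)$.
\end{proof}

\begin{remark}
Two gates are enough to exclude all URC encodings of polynomial length. Let
$F$ say that every row of an $n\times n$ boolean matrix contains a one, and
let $G$ say that every column contains at most one. The constraint
$F\vee G$ has a DNNF of size $O(n^2)$ with gates computing $F$ and $G$.
This is the situation discussed in~\cite[Section~2.3]{KS19}. As above, a
monotone checker for $h=F\wedge G$ yields a monotone circuit for bipartite
perfect matching, so it has size $n^{\Omega(\log n)}$~\cite{R85}. For this
constraint, the Tseitin encoding thus gives refutations of polynomial size,
while URC encodings of polynomial length require size $2^{\Omega(n)}$.
\end{remark}

\section{Comparing Two Fixed Encodings}\label{sec:dich}

We now prove the dichotomy and derive two consequences.

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
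\ref{dich:sim} For a literal $l$ on an auxiliary variable of $\chi$, let
$\beta(l)$ be a set of literals expressing $h_l$ in $\phi$. In every model
of $\phi$, the clause $\neg\beta(\neg l)$ has the value $h_l(\vek{x})$.
Take a refutation of $I[\chi]$. For each of its clauses $C$, let $C^*$ be
obtained by replacing every literal $l$ on an auxiliary variable of a copy
of $\chi$ with $\neg\beta(\neg l)$ in the corresponding copy of $\phi$. We
derive the clauses $C^*$ from $I[\phi]$ one after another.

If $C$ belongs to $\Gamma$, then $C^*=C$. If $C$ belongs to a copy of
$\chi$, then $C^*$ is an implicate of the corresponding copy of $\phi$. If
$C$ is a tautology, then $C^*$ is a tautology or contains an implicate
$\neg\beta(y)\vee\neg\beta(\neg y)$ of a copy of $\phi$.

Let $C$ be derived from $C_1$ and $C_2$ using a variable $y$. If $y$ is not
an auxiliary variable of a copy of $\chi$, then $C^*$ is derived from
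$C_1^*$ and $C_2^*$ in one step. Otherwise,
\[
C_1^*\subseteq C^*\vee\neg\beta(\neg y)
\qquad\text{and}\qquad
C_2^*\subseteq C^*\vee\neg\beta(y).
\]
Every model of $\phi$ satisfies $\beta(y)$ or $\beta(\neg y)$. Hence
$g\vee g'$ is an implicate of $\phi$ for all $g\in\beta(y)$ and
$g'\in\beta(\neg y)$. By~\ref{R2}, these implicates and $C_1^*$ give
$C^*\vee g$ for each $g\in\beta(y)$. These clauses and $C_2^*$ then give
$C^*$.

In all cases we need $O(N^2)$ steps and $O(N^2)$ implicates of a copy of
$\phi$. The bounds on $K$ follow from~\ref{R1}.

\ref{dich:gap} Assume that $h=h_l$ is not expressible in $\phi$. Then
$\phi\wedge h$ is satisfiable, since otherwise a contradictory set would
express $h$. Every certificate of $h$ is falsified by some model of
$\phi\wedge h$, since otherwise it would express $h$. The uniform
distribution on these models shows that $h$ is $2^{-N}$-dispersed in
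$\phi$.

Let $\Delta$ be the canonical CNF of $a\oplus a'=h(\vek{x})$. It is a probe
for $h$. The link clauses for $\gamma=\{l\}$ are implied by
$\chi\wedge\Delta$, so they have a derivation whose size does not depend on
$n$. The instances $I_n(f,\Delta)$ have the required properties by
Propositions~\ref{prop:upper} and~\ref{prop:lower}.
\end{proof}

The first consequence says that a URC encoding can simulate a Tseitin
encoding only if the variables of the latter can be added to it without
losing unit refutation completeness.

\begin{corollary}
If a URC encoding $\phi(\vek{x},\vek{z})$ simulates a functional encoding
$\chi(\vek{x},\vek{y})$, then $\phi$ can be extended by binary clauses to a
URC encoding of the function $\chi(\vek{x},\vek{y})$ with the main
variables $\vek{x}\cup\vek{y}$.
\end{corollary}

\begin{proof}
With $\beta(l)$ as above, add the clause $\neg l\vee g$ for every literal
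$l$ on $\vek{y}$ and every $g\in\beta(l)$. A model of $\phi$ has exactly
one extension satisfying these clauses, namely the one in which $\vek{y}$
has the values determined by $\chi$. Let $\alpha$ be a partial assignment
which is closed under unit propagation in the extended formula and yields
no contradiction. Since $\phi$ is URC, the part of $\alpha$ on
$\vek{x}\cup\vek{z}$ extends to a model of $\phi$. For each literal
$l\in\alpha$ on $\vek{y}$ we have $\beta(l)\subseteq\alpha$, so the
extension of this model satisfies $l$.
\end{proof}

The second consequence says that a constraint with many models has no small
encoding which simulates all the others. The point of
Theorem~\ref{thm:main} is that a single encoding of linear length beats all
small URC encodings on the same instances.

\begin{corollary}
Let $f$ have $M$ models. If $\phi$ simulates every functional encoding of
$f$ with one auxiliary variable, then $\phi$ has at least $M/2$ variables.
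\end{corollary}

\begin{proof}
For each model $\vek{a}$ of $f$, an auxiliary variable can be defined to
mean $\vek{x}\ne\vek{a}$. This function is therefore expressible in $\phi$.
Hence some literal $l_{\vek{a}}$ is true in all models of $\phi$ with
$\vek{x}\ne\vek{a}$ and false in a model with $\vek{x}=\vek{a}$. These $M$
literals are distinct.
\end{proof}

\begin{remark}
In~\cite[Section~7.3]{KS19}, the ladder encoding of the exactly-one
constraint is shown to preserve propagation completeness of a larger
formula. The proof uses the fact that each of its auxiliary literals is
equivalent to a conjunction of main literals. By Theorem~\ref{thm:dich}, a
functional encoding has this property if and only if an encoding without
auxiliary variables simulates it.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:concl}

When DNNF constraints are encoded separately, polynomial length and unit
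refutation completeness together can force exponentially long resolution
refutations on instances which are easy under the Tseitin encoding. Domain
consistency can be added to the Tseitin encoding of a smooth DNNF at no
such cost.

The proof of Proposition~\ref{prop:lower} changes the model of one
constraint independently of the others. It does not apply if auxiliary
variables can depend on many blocks.

\bigskip
\noindent\textbf{Question 1.} Does Theorem~\ref{thm:main} hold for
instances which consist of clauses and a single DNNF constraint?

\bigskip
The OBDD $D_n$ was designed so that a conjunction of its nodes is hard. It
would be useful to know whether this happens for the diagrams used most
often in practice.

\bigskip
\noindent\textbf{Question 2.} Let $D$ be a reduced OBDD of a linear
inequality. Is there a URC encoding of the inequality, of length polynomial
in the size of $D$, in which the function computed at each node of $D$ and
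its negation are expressible?

\end{document}
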